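# Sharp Berry–Esseen Bounds for the Direct Average Treatment Effect with Treatment Assignment Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the accuracy of distributional approximations for the Hájek estimator when outcomes interfere through a random graph and treatments are dependent. Let $n$ be the sample size and $d$ the scale of the average degree. For Curie–Weiss assignment, Cattaneo, He and Yu (2025) obtained Kolmogorov errors of order $\log n/\sqrt d$, plus a term that forces $d$ to grow polynomially. We obtain three results. First, the error of their approximations is $O(n^{-1/2}+d^{-1})$ at high temperature and $O(n^{-1/4}+d^{-1})$ at the critical temperature. Second, one bound interpolates between these rates uniformly in the temperature, and a lower bound matches it along every sequence of temperatures and diverging degrees. Third, a corrected approximation has error $O(n^{-1/2})$ at every sparsity level, including bounded degree, uniformly over compact subsets of the whole phase diagram. The upper bounds follow from a conditional Berry–Esseen theorem that applies to any assignment mechanism independent of the network and the outcome functions. That theorem also extends to binary outcomes.

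*Keywords:* network interference; Hájek estimator; Curie–Weiss model; Stein's method; optimal rates.

## 1 Introduction

We ask how well the law of the Hájek estimator of the direct average treatment effect can be approximated when both outcomes and treatments are dependent across units. The outcome model is that of Li and Wager [10]. Units are linked by a graphon random graph with degrees of order $d=n\rho_n$, and each outcome is a smooth function of the fraction of treated neighbors. For independent treatments and polynomially growing degrees, [10] proved asymptotic normality. Park and Wager [12] transferred that theorem to convergent deterministic graphs.

The closest earlier work is Cattaneo, He and Yu [3], who let the treatments follow a Curie–Weiss law with inverse temperature $\beta$. With $k\ge4$ derivatives, their Theorem 3.1 gives a Gaussian approximation for $\beta<1$ and a non-Gaussian one for $\beta=1$. The respective errors are of order
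$$
\frac{\log n}{\sqrt d}+\frac{\sqrt{n\log n}}{d^{(k+1)/2}}
\qquad\text{and}\qquad
\frac{\log n}{\sqrt d}+\frac{\log^3n}{n^{1/4}}+\frac{n^{1/4}\sqrt{\log n}}{d^{(k+1)/2}}. \tag{1}
$$
Their Theorem 3.2 is uniform in $\beta\in[0,1]$ but has no rate. They leave open an approximation that is also uniform over low temperatures and over the external field $h$.

Two more recent papers are related. Bhowal, Chatterjee and Mukherjee [2] extend the high-temperature Gaussian limit to inhomogeneous Ising assignments, with a complete outcome network. Lunde [11] proves sparsity-free Berry–Esseen bounds for subsample means on graphon networks, but not for full-population statistics.

Using three derivatives and natural nondegeneracy conditions, we show the following.

1. The errors in (1) can be replaced by $n^{-1/2}+d^{-1}$ and $n^{-1/4}+d^{-1}$ (Theorem 3.1). The exponent of $d$ doubles, the logarithms disappear, and $d\to\infty$ suffices.
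2. Uniformly in $\beta\in[0,1]$, the error is at most a constant times $(n(1-\beta)+\sqrt n)^{-1/2}+d^{-1}$. No approximation based on the same model parameters can do better (Theorem 3.2).
3. A Gaussian mixture that retains curvature and finite-degree effects has error $O(n^{-1/2})$. This holds for every $\rho_n\in(0,1]$, uniformly over compact sets of $(\beta,h)\in\mathbb R_+\times\mathbb R$ (Theorem 3.3).

Technically, we avoid replacing the estimator by a linear statistic, because in general that replacement leaves a remainder of relative order $d^{-1/2}$. We apply Stein's method to the estimator itself and use expansions only for its mean and variance, where the error is $O(n^{-1/2}+d^{-1})$. The resulting Theorem 3.4 places no restriction on the dependence among treatments.

Several ingredients are borrowed. Our Stein bound combines the resampling method of Chatterjee [4] with the monotonicity argument of Shao and Zhang [13, 14]; see also [9]. Chin [6] used Chatterjee's method under interference. The representation of the Curie–Weiss law as a mixture of product measures is classical [7], and was used for quantitative approximation in [1, 3].

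## 2 Setup

Let $n\ge4$ and fix $K\ge1$. All distributions may depend on $n$. Unless indicated otherwise, constants $C$ depend only on $K$ and, where it appears, on $\epsilon$. We write $d_{\mathrm K}$ for Kolmogorov distance. The symbol $\mathsf Z$ denotes a standard Gaussian variable independent of everything else.

**Assumption 1 (Network Structure).** The variables $U_i$ ($i\le n$) and $\xi_{ij}=\xi_{ji}$ ($i<j$) are i.i.d. uniform on $[0,1]$. The adjacency matrix has $E_{ii}=0$ and $E_{ij}=\mathbb 1(\xi_{ij}\le\rho_nG(U_i,U_j))$. Here $\rho_n\in(0,1]$, and $G$ is symmetric and measurable with $1/K\le G\le K$ and $\rho_nG\le1$.

The continuous positive graphons of [3] are covered, after replacing $G$ by $\min\{G,1/\rho_n\}$. Put $d=n\rho_n$ and $N_i=\sum_jE_{ij}$. For $\mathbf t\in\{0,1\}^n$, let $X_i(\mathbf t)=N_i^{-1}\sum_jE_{ij}t_j$, with $X_i(\mathbf t)=1/2$ if $N_i=0$.

**Assumption 2 (Smooth Potential Outcomes).** Under assignment $\mathbf t$, unit $i$ has outcome $f_i(t_i,X_i(\mathbf t))$. The pairs $V_i=(U_i,f_i)$ are i.i.d. and independent of $\boldsymbol\Xi=(\xi_{ij})$. Each $f_i(t,\cdot)$ is in $C^3[0,1]$, and $B_i=1+\max_t\|f_i(t,\cdot)\|_{C^3}$ satisfies $\mathbb E[B_i^4]\le K$.

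For comparison, [3] assumes a bounded derivative of order at least four, and its proofs also use boundedness of $f_i$ and of the lower derivatives.

**Assumption 3 (Treatment Assignment).** The treatment vector $\mathbf T$ and a random vector $\boldsymbol\pi\in[0,1]^n$ are jointly independent of $(\mathbf V,\boldsymbol\Xi)$. Given $\boldsymbol\pi$, the $T_i$ are independent Bernoulli$(\pi_i)$ variables.

Every law of $\mathbf T$ is allowed, since one may take $\boldsymbol\pi=\mathbf T$. Bars denote averages over units, and we write $W_i=2T_i-1$ and $m=2\bar T-1$. The leading example is the Curie–Weiss law
$$
\mathbb P(\mathbf W=\mathbf w)\propto\exp\Big(\frac\beta n\sum_{i<j}w_iw_j+h\sum_iw_i\Big). \tag{2}
$$
It is a marginal of the joint density of $(\Lambda,\mathbf W)$ proportional to $\exp\{-n\lambda^2/2+(\sqrt\beta\lambda+h)\sum_iw_i\}$. Under (2) we therefore take every $\pi_i$ equal to
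$$
\pi=\tfrac12+\tfrac12\tanh(\sqrt\beta\Lambda+h),
$$
where $\Lambda$ has density proportional to $e^{-n\lambda^2/2}\cosh^n(\sqrt\beta\lambda+h)$.

Let $Y_i=f_i(T_i,X_i(\mathbf T))$ and $\delta_i=f_i(1,\cdot)-f_i(0,\cdot)$, and let $\nu$ be the unconditional law of $\mathbf T$. The Hájek estimator and the conditional direct average treatment effect are
$$
\hat\tau_n=\frac{\sum_iT_iY_i}{\sum_iT_i}-\frac{\sum_i(1-T_i)Y_i}{\sum_i(1-T_i)},\qquad
\tau_n=\frac1n\sum_i\int\delta_i(X_i(\mathbf t))\,\nu(d\mathbf t).
$$
We set $\hat\tau_n=0$ if one arm is empty. With $g(u)=\int_0^1G(u,v)\,dv$ and $j\neq i$, define
$$
R_i(p)=\frac{f_i(1,p)}p+\frac{f_i(0,p)}{1-p},\qquad
Q_i(p)=\mathbb E\Big[\frac{G(U_i,U_j)}{g(U_j)}\delta_j'(p)\,\Big|\,U_i\Big],
$$
$$
J_i(p)=R_i(p)-\mathbb E[R_i(p)]+Q_i(p),\qquad \kappa_k=2^{-k}\,\mathbb E[J_i(1/2)^k].
$$
The normalizations of (2) and of $\kappa_k$ are those in the supplement of [3]. If $\theta(p)=\mathbb E[\delta_i(p)]$, then $\mathbb E[J_i(p)]=\theta'(p)$, so $\kappa_1=\theta'(1/2)/2$.

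## 3 Distribution Theory

Sections 3.1 and 3.2 concern the Curie–Weiss law (2). Section 3.3 gives the general theorem behind them. Proofs are in the appendix.

### 3.1 Pointwise Distributional Approximation

For $c\ge0$, let $\mathsf W_c$ have density proportional to $\exp(-x^4/12-cx^2/2)$.

**Theorem 3.1 (Pointwise Rates).** Let Assumptions 1–3 hold, with $\mathbf T$ following (2) and $h=0$.

1. *High temperature.* If $\beta\in[0,1)$ and $\kappa_2\ge1/K$, then, with $C_\beta$ depending only on $(K,\beta)$,
$$
d_{\mathrm K}\Big(\sqrt n(\hat\tau_n-\tau_n),\ \Big(\kappa_2+\kappa_1^2\frac\beta{1-\beta}\Big)^{1/2}\mathsf Z\Big)\le C_\beta\Big(\frac1{\sqrt n}+\frac1{n\rho_n}\Big).
$$
2. *Critical temperature.* If $\beta=1$ and $|\kappa_1|\ge1/K$, then
$$
d_{\mathrm K}\big(n^{1/4}(\hat\tau_n-\tau_n),\ \kappa_1\mathsf W_0\big)\le C\Big(\frac1{n^{1/4}}+\frac1{n\rho_n}\Big).
$$

The approximating laws are those of [3, Theorem 3.1]. At high temperature, the classical rate $n^{-1/2}$ is reached once $d\ge\sqrt n$. At $d=\sqrt n$, the bound (1) gives only $n^{-1/4}\log n$.

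### 3.2 Uniform Distributional Approximation

For $\beta\in[0,1]$, put $c_{\beta,n}=\sqrt n(1-\beta)$ and $s_{\beta,n}=(n(1-\beta)+\sqrt n)^{-1/2}$. For the lower bound we use three models of the form
$$
G\equiv1,\qquad f_i(t,x)=\varepsilon_i+t\,\delta(x), \tag{3}
$$
where the $\varepsilon_i$ are i.i.d. standard Gaussian and independent of everything else. Writing $y=2x-1$, models 1, 2 and 3 have $\delta=y$, $y+y^2$ and $y+y^3$. All three have $\kappa_1=1$ and $\kappa_2=5$.

**Theorem 3.2 (Sharp Uniform Rate).** Let Assumptions 1–3 hold, with $\mathbf T$ following (2) and $h=0$.

1. *Upper bound.* If $|\kappa_1|\ge1/K$, then for all $\beta\in[0,1]$,
$$
d_{\mathrm K}\big(\hat\tau_n-\tau_n,\ n^{-1/2}\kappa_2^{1/2}\mathsf Z+\beta^{1/2}n^{-1/4}\kappa_1\mathsf W_{c_{\beta,n}}\big)\le C\Big(s_{\beta,n}+\frac1{n\rho_n}\Big). \tag{4}
$$
2. *Lower bound.* Let $\beta_n\in[0,1]$ be arbitrary, let $n\rho_n\to\infty$, and let $H_n$ be any distribution functions. With $\mathbb P^{(k)}$ denoting model $k$,
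$$
\liminf_{n\to\infty}\ \frac{\max_{k\le3}\sup_x|\mathbb P^{(k)}(\hat\tau_n-\tau_n\le x)-H_n(x)|}{s_{\beta_n,n}+(n\rho_n)^{-1}}>0.
$$

Taking $\beta_n$ constant shows that both rates in Theorem 3.1 are optimal.

A condition on $\kappa_1$ is necessary, although none is stated in [3]. In (3), take $\delta=y^2$, $\beta=1$ and $d\to\infty$, so that $\kappa_1=0$ and $\kappa_2=4$. Then $\sqrt n(\hat\tau_n-\tau_n)$ converges to $2\mathsf Z+\mathsf W_0^2-\mathbb E[\mathsf W_0^2]$, whereas the law in (4) predicts $2\mathsf Z$ (see Appendix C.3).

To get past the lower bound, an approximation must use more than $(\kappa_1,\kappa_2)$. Let $\mathcal B_N\varphi(p)=\mathbb E[\varphi(\mathrm{Bin}(N,p)/N)]$ be the Bernstein polynomial of $\varphi$, with $\mathcal B_0\varphi=\varphi(1/2)$. Define
$$
\theta_n(p)=\mathbb E[\mathcal B_{N_i}\delta_i(p)],\qquad
\mu_n(p)=\theta_n(p)-\mathbb E[\theta_n(\bar\pi)],\qquad
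\sigma_n^2(\boldsymbol\pi)=n\operatorname{Var}[\hat\tau_n-\tau_n\mid\boldsymbol\pi].
$$
Thus $\theta_n(p)$ is the mean direct effect in a Bernoulli$(p)$ experiment. Conditioning on a value of $\boldsymbol\pi$ means drawing $\mathbf T$ from the corresponding product law, with $\nu$ in $\tau_n$ unchanged. We write $\sigma_n^2(p)$ when all $\pi_i$ equal $p$.

**Theorem 3.3 (All Temperatures, Fields and Sparsity Levels).** Let Assumptions 1–3 hold, with $\mathbf T$ following (2). Put $\epsilon=(1-\tanh 3K)/2$ and $\underline\sigma_n^2=\inf_{p\in[\epsilon,1-\epsilon]}\sigma_n^2(p)$. For all $\beta\in[0,K]$, $|h|\le K$ and $\rho_n\in(0,1]$,
$$
d_{\mathrm K}\big(\hat\tau_n-\tau_n,\ \mu_n(\pi)+n^{-1/2}\sigma_n(\pi)\mathsf Z\big)\le\frac C{\underline\sigma_n^2\sqrt n}.
$$

The theorem covers the critical point, every approach to it, the two-phase region and the case $\kappa_1=0$. The target remains $\tau_n$ throughout, whereas [3] changes the target when $\beta>1$.

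Additive noise is enough to keep $\underline\sigma_n^2$ away from zero. If each outcome contains an independent additive term of variance $\varsigma^2$, that term cancels in $\tau_n$, and so $\sigma_n^2(p)\ge4\varsigma^2\,\mathbb P(0<\bar T<1\mid\pi=p)$.

### 3.3 Main Technical Contribution

Define
$$
A_j=\mathbb E[\delta_j(\bar T)+(T_j-\bar T)Q_j(\bar T)\mid V_j],\qquad
\ell_j(t,p)=(t-p)J_j(p)+\delta_j(p)-A_j,
$$
and let $v(\boldsymbol\pi)=n^{-1}\sum_j\operatorname{Var}[\ell_j(T_j,\bar\pi)\mid\boldsymbol\pi]$.

**Theorem 3.4 (Conditional Berry–Esseen Bound).** Let Assumptions 1–3 hold and let $\epsilon\in(0,1/2]$. Whenever $\bar\pi\in[\epsilon,1-\epsilon]$, we have $\sigma_n^2(\boldsymbol\pi)\le C$ and
$$
\sup_x\Big|\mathbb P\Big(\frac{\sqrt n\,(\hat\tau_n-\tau_n-\mu_n(\bar\pi))}{\sigma_n(\boldsymbol\pi)}\le x\,\Big|\,\boldsymbol\pi\Big)-\Phi(x)\Big|\le\frac C{\sigma_n^2(\boldsymbol\pi)\sqrt n}. \tag{5}
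$$
Moreover,
$$
|\sigma_n^2(\boldsymbol\pi)-v(\boldsymbol\pi)|\le C(n^{-1/2}+d^{-1}),\qquad
\|\theta_n'-\theta'\|_\infty\le C/d,\qquad \|\theta_n''\|_\infty\le C. \tag{6}
$$
The constant depends on neither $\rho_n$ nor the assignment mechanism.

The order in (5) is optimal. If exactly half of the units are treated and the $f_i$ are i.i.d. symmetric signs, then $\hat\tau_n-\tau_n$ has an atom of mass of order $n^{-1/2}$.

Under (2), exchangeability gives $A_j=\mathbb E[\delta_j(\bar T)\mid V_j]$, and hence
$$
v(p)=p(1-p)\,\mathbb E[J_1(p)^2]+\operatorname{Var}[\delta_1(p)-A_1]. \tag{7}
$$
The first term is the variance of [10]. The second matters in the two-phase region.

The proof of (5) uses a second-order Poincaré inequality. Let $S=S(\eta)$ be a square-integrable function of finitely many independent coordinates $\eta_a$, and take four independent copies $\eta^1,\dots,\eta^4$ of $\eta$. A *recombination* selects one copy of each coordinate in a deterministic way. We write $\nabla_aS$ for any difference $S(z)-S(z^a)$ between recombinations that differ only at $a$. For $a\ne b$, we write $\nabla_{ab}S$ for any corresponding second difference $S(z)-S(z^a)-S(z^b)+S(z^{ab})$.

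**Lemma 3.1 (Influence Bound).** Let $\mathcal G$ be any $\sigma$-field on the space carrying the four copies, and let $\|\cdot\|_{r|\mathcal G}$ denote the conditional $L^r$ norm. Suppose that $\mathcal G$-measurable variables $c_a$ and $P_{ab}=P_{ba}$ satisfy, for all such differences,
$$
\|\nabla_aS\|_{4|\mathcal G}\le c_a,\qquad \|\nabla_{ab}S\|_{4|\mathcal G}\le P_{ab},\qquad \sum_{b\ne a}P_{ab}\le c_a.
$$
Then $\operatorname{Var}S\le\sum_a\mathbb E[c_a^2]$. If $\operatorname{Var}S>0$, then also
$$
d_{\mathrm K}\Big(\frac{S-\mathbb ES}{\sqrt{\operatorname{Var}S}},\mathsf Z\Big)\le\frac{8\,(\sum_a\mathbb E[c_a^4])^{1/2}}{\operatorname{Var}S}.
$$

This is a convenient form of the bounds in [4, 9, 14], and we prove it for completeness. We apply it with $\mathcal G$ generated by an Erdős–Rényi graph that contains every resampled version of the network. Given that graph, the influences on any one outcome have a bounded sum, whatever the sparsity.

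## 4 Extensions and Generalizations

### 4.1 General Equiprobable Treatment Assignment

**Lemma 4.1.** Let Assumptions 1–3 hold. Suppose that $\mathbb P(T_i=1)=1/2$ for all $i$, that $n\mathbb E[m^2]\le K$, and that $\kappa_2-\kappa_1^2\ge1/K$. Then
$$
d_{\mathrm K}\big(\sqrt n(\hat\tau_n-\tau_n),\ \kappa_1\sqrt n\,m+(\kappa_2-\kappa_1^2)^{1/2}\mathsf Z\big)\le C(n^{-1/2}+d^{-1}).
$$

The conditions on $\mathbf T$ hold for every zero-field Ising model with bounded susceptibility. For such models, a limit theorem for the magnetization, such as [2, Theorem 2.1], yields one for the Hájek estimator on graphon outcome networks with $d\to\infty$.

### 4.2 Binary Outcomes

The smoothness assumption in [3] excludes binary outcomes that respond to peers. Smooth success probabilities are enough.

**Lemma 4.2.** Let Assumptions 1 and 3 hold, and let $f_i(t,x)=\mathbb 1(\zeta_i\le\tilde f_i(t,x))$. Suppose that $(U_i,\tilde f_i)$ satisfies Assumption 2, that $1/K\le\tilde f_i\le1-1/K$, and that the $\zeta_i$ are i.i.d. uniform and independent of everything else. Then (5) and Theorem 3.3 hold with right-hand side $Cn^{-1/2}$.

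We do not treat assignments that depend on the outcome network, or unbounded graphons, which [10, 12] allow for independent treatments. We also do not address estimation of $\mu_n$ and $\sigma_n$.

## Appendix A: Notations

We write $\|\cdot\|_r$ for $L^r$ norms, and $O_2(\cdot)$ and $o_2(\cdot)$ for bounds in $L^2$. Put $r_n=n^{-1/2}+d^{-1}$. We use three standard facts.

First, the Efron–Stein inequality states that $\operatorname{Var}S\le\frac12\sum_a\mathbb E(S-S^{(a)})^2$, where $S^{(a)}$ resamples the $a$th independent coordinate.

Second, if $N$ is a sum of independent Bernoulli variables with mean $\lambda$, then $\mathbb P(N\le\lambda/2)\le e^{-\lambda/8}$. Hence
$$
\|(1+N)^{-1}\|_r\le C_r/(1+\lambda). \tag{8}
$$

Third, for $\sigma_0>0$ and $\sigma\ge0$,
$$
d_{\mathrm K}(\mu+\sigma\mathsf Z,\ \mu_0+\sigma_0\mathsf Z)\le\frac{|\mu-\mu_0|}{\sigma_0}+\frac{2|\sigma^2-\sigma_0^2|}{\sigma_0^2}. \tag{9}
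$$

## Appendix B: Proofs for Section 3.3

### B.1 Proof of Lemma 3.1

The variance bound follows from Efron–Stein. For the second claim, assume $\sum_a\mathbb E[c_a^4]<\infty$, and normalize so that $\mathbb ES=0$ and $\operatorname{Var}S=1$. Order the coordinates, let $S=S(\eta^1)$, and set
$$
\Delta_a=S-S(\eta^1_{<a},\eta^2_a,\eta^1_{>a}),\qquad
D_a=S(\eta^1_{\le a},\eta^2_{>a})-S(\eta^1_{<a},\eta^2_{\ge a}),
$$
$$
\Gamma=\tfrac12\sum_aD_a\Delta_a,\qquad \Gamma^*=\sum_a|D_a|\Delta_a.
$$
We have $\sum_aD_a=S-S(\eta^2)$. Swapping $\eta_a^1$ and $\eta_a^2$ sends $(S,\Delta_a,D_a)$ to $(S-\Delta_a,-\Delta_a,-D_a)$. Thus, for $\psi$ of at most linear growth,
$$
\mathbb E[S\psi(S)]=\tfrac12\sum_a\mathbb E\big[D_a\{\psi(S)-\psi(S-\Delta_a)\}\big],
$$
$$
\mathbb E[\Gamma^*\psi(S)]=\tfrac12\sum_a\mathbb E\big[|D_a|\Delta_a\{\psi(S)-\psi(S-\Delta_a)\}\big].
$$
In particular, $\mathbb E\Gamma=1$ and $\mathbb E\Gamma^*=0$.

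Let $\psi$ be the bounded solution of $\psi'(w)-w\psi(w)=\mathbb 1(w\le x)-\Phi(x)$. By [5, Lemma 2.3], $|\psi'|\le1$, and $w\psi(w)$ is increasing and bounded by one in absolute value. So $\psi'=\psi_1-\psi_2$, where each $\psi_k$ is nondecreasing with $|\psi_k|\le1$. The first identity gives
$$
\mathbb P(S\le x)-\Phi(x)=\mathbb E[\psi'(S)(1-\Gamma)]+\tfrac12\sum_a\mathbb E\Big[D_a\int_0^{\Delta_a}\{\psi'(S)-\psi'(S-u)\}\,du\Big].
$$
By monotonicity,
$$
0\le\int_0^{\Delta_a}\{\psi_k(S)-\psi_k(S-u)\}\,du\le\Delta_a\{\psi_k(S)-\psi_k(S-\Delta_a)\}.
$$
The second identity now yields
$$
d_{\mathrm K}(S,\mathsf Z)\le\sqrt{\operatorname{Var}\Gamma}+2\sqrt{\operatorname{Var}\Gamma^*}.
$$

Put $P_{bb}=c_b$, and replace $(\eta_b^1,\eta_b^2)$ by $(\eta_b^3,\eta_b^4)$. For $a\ne b$, both $D_a$ and $\Delta_a$ change by second differences. By the conditional Hölder and Minkowski inequalities, $\Gamma^*$ changes by at most $2\sum_aP_{ab}c_a$ in $\|\cdot\|_{2|\mathcal G}$, and $\Gamma$ by at most half of this. Cauchy–Schwarz, the inequality $3c_a^2c_b\le2c_a^3+c_b^3$, and symmetry of $P$ give
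$$
\sum_b\Big(\sum_aP_{ab}c_a\Big)^2\le2\sum_{a,b}P_{ab}c_a^2c_b\le2\sum_{a,b}P_{ab}c_a^3\le4\sum_ac_a^4.
$$
By Efron–Stein, $\operatorname{Var}\Gamma\le2\sum_a\mathbb E[c_a^4]$ and $\operatorname{Var}\Gamma^*\le8\sum_a\mathbb E[c_a^4]$. Since $\sqrt2+2\sqrt8<8$, the lemma follows. ∎

### B.2 Proof of Theorem 3.4

We work conditionally on $\boldsymbol\pi$. The quantities $\nu$, $\mu_n$ and $A_j$ keep their unconditional definitions.

**Step 1: Removing the singularity.** Choose $\omega(t,\cdot)\in C^2[0,1]$ with $|\omega|\ge1$, equal to $t/p-(1-t)/(1-p)$ for $p\in[\epsilon/2,1-\epsilon/2]$. Let $S=\sum_iS_i$, where
$$
S_i=\omega(T_i,\bar T)f_i(T_i,X_i(\mathbf T))-\int\delta_i(X_i(\mathbf t))\,\nu(d\mathbf t).
$$
On $\mathcal A=\{\epsilon/2\le\bar T\le1-\epsilon/2\}$ we have $S=n(\hat\tau_n-\tau_n)$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le2e^{-n\epsilon^2/2}$. Both variables are bounded by $Cn\sum_iB_i$, which is independent of $\mathcal A$. Therefore
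$$
\|S-n(\hat\tau_n-\tau_n)\|_2\le C/n. \tag{10}
$$

**Step 2: Influences.** The independent coordinates are $(V_j,T_j)$ for vertices $j$, and $\xi_e$ for pairs $e=\{i,j\}$. Given four copies, put
$$
\chi_e=\mathbb 1\big(\min_{r\le4}\xi_e^r\le K\rho_n\big),\qquad n_i=1+\sum_{j\neq i}\chi_{ij},
$$
and let $\mathcal G$ be generated by the $\chi_e$. Every recombination satisfies $E_e\le\chi_e$. Define
$$
w_{ii}=1,\qquad w_{ij}=\frac{\chi_{ij}}{n_i}+\frac1n\quad(j\ne i),\qquad w_{ie}=\frac{\chi_e\,\mathbb 1(i\in e)}{n_i},
$$
so that $\sum_aw_{ia}\le4$. Call $\{a,b\}$ *incident* if it consists of a pair $e$ and a vertex in $e$. We claim that
$$
\|\nabla_aS_i\|_{4|\mathcal G}\le Cw_{ia},\qquad
\|\nabla_{ab}S_i\|_{4|\mathcal G}\le Cw_{ia}w_{ib}\quad\text{for non-incident }\{a,b\}. \tag{11}
$$

Suppose first that neither $a$ nor $b$ is the vertex $i$. A pair not containing $i$ does not affect $S_i$. The vertex $j$ and the pair $\{i,j\}$ affect only the $j$th summands in the numerator and denominator of $X_i$. So we may assume that $a$ and $b$ affect summands $j$ and $l$, which are distinct by non-incidence.

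Let $N^\circ$ count the indices $k\notin\{i,j,l\}$ with $\xi_{ik}\le\rho_n/K$. These indices are neighbors of $i$ in all four recombinations. On $\{0\le M\le N,\ N\ge N^\circ\}$, the function $M/N$ has first derivatives $O(1/N^\circ)$ and second derivatives $O(1/(N^\circ)^2)$. Let $z=(X_i(\mathbf t),\bar T)$, where $\mathbf t$ is either fixed or equal to $\mathbf T$. It follows that
$$
|\nabla_az|\le Cu_a,\qquad |\nabla_bz|\le Cu_b,\qquad |\nabla_{ab}z|\le Cu_au_b,
$$
where
$$
u_a=\frac{\chi_{ij}}{1+N^\circ}+\frac{\mathbb 1(a\text{ is a vertex})}n
$$
and $u_b$ is defined likewise. When $N^\circ=0$, these bounds hold because $X_i\in[0,1]$.

The term $S_i$ is one function of such a $z$ minus a $\nu$-average of others, each with $C^2$ norm at most $CB_i$. Interpolating bilinearly between the four values of $z$ gives $|\nabla_aS_i|\le CB_iu_a$ and $|\nabla_{ab}S_i|\le CB_iu_au_b$.

Given $\mathcal G$, the count $N^\circ$ is binomial, with at least $n_i-3$ trials and success probability at least $1/(4K^2)$. By (8), $\|u_a\|_{8|\mathcal G}\le Cw_{ia}$. Since $B_i$ is independent of all edge variables, (11) follows in this case.

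If $a=i$, the first bound in (11) follows from $|S_i|\le CB_i$. The second follows by writing $\nabla_{ib}S_i$ as a difference of two first differences in $b$. This proves (11).

Now let $\bar w_a=\sum_iw_{ia}$. Summing (11) over $i$ bounds the first differences and the non-incident second differences of $S$. An incident second difference $\nabla_{je}S$ is a difference of two first differences in $e$, so its norm is at most $C\bar w_e$. Moreover,
$$
\sum_b\sum_iw_{ia}w_{ib}\le4\bar w_a,\qquad
\sum_{e\ni j}\bar w_e\le1+\sum_{i\ne j}\frac{\chi_{ij}}{n_i}\le\bar w_j,
$$
and each pair has two vertices. So Lemma 3.1 applies with $c_a=C\bar w_a$.

For pairs, $\bar w_e\le1$ and $\sum_e\bar w_e\le n$. For vertices, $\bar w_j\le2+\sum_{i\ne j}\chi_{ij}/n_i$. Write $\tilde\rho=\mathbb P(\chi_e=1)$. Given $(\chi_{ij})_{i\ne j}$, each $n_i$ with $i\neq j$ dominates $1+\mathrm{Bin}(n-2,\tilde\rho)$. Minkowski's inequality and (8) give
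$$
\Big\|\sum_{i\ne j}\frac{\chi_{ij}}{n_i}\Big\|_4\le\frac{C\|n_j\|_4}{1+n\tilde\rho}\le C.
$$
Hence $\sum_a\mathbb E[c_a^2+c_a^4]\le Cn$, and
$$
\operatorname{Var}S\le Cn,\qquad
d_{\mathrm K}\Big(\frac{S-\mathbb ES}{\sqrt{\operatorname{Var}S}},\mathsf Z\Big)\le\frac{C\sqrt n}{\operatorname{Var}S}. \tag{12}
$$

**Step 3: The mean.** Bernstein polynomials satisfy $\|(\mathcal B_N\varphi)^{(k)}\|_\infty\le\|\varphi^{(k)}\|_\infty$. Hence $\|\theta_n''\|_\infty\le C$.

For $N\ge1$, we have $(\mathcal B_N\varphi)'(p)=\mathbb E[\varphi'((L+U)/N)]$, where $L\sim\mathrm{Bin}(N-1,p)$ and $U$ is an independent uniform variable. The variable $(L+U)/N-p$ has mean and second moment $O(1/N)$. Taylor's formula and (8), applied given $V_i$, yield
$$
\|\theta_n'-\theta'\|_\infty\le C\,\mathbb E[B_i/(1+N_i)]\le C/d.
$$

Given $V_i$, the variables $(E_{ij})_{j\ne i}$ are i.i.d. Given also $N_i=N\ge1$, the exposure $X_i(\mathbf t)$ is therefore the mean of a sample drawn without replacement from $(t_j)_{j\ne i}$. By [8, Theorem 4], the expectation of a convex function of this mean is no larger than under sampling with replacement.

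Apply this to $B_ix^2/2\pm f_i(t,x)$. The variances under the two sampling schemes differ by at most $1/(n-2)$, and the population mean is $\bar t+O(1/n)$. The case $N_i=0$ contributes no error. Thus
$$
\mathbb E[f_i(t,X_i(\mathbf t))]=\mathbb E[\mathcal B_{N_i}f_i(t,\cdot)(\bar t)]+O(1/n)
$$
uniformly in $i$, $t$ and $\mathbf t$.

For every value of $\boldsymbol\pi$, Taylor's formula gives $\mathbb E[\theta_n(\bar T)\mid\boldsymbol\pi]=\theta_n(\bar\pi)+O(1/n)$. Consequently,
$$
\mathbb E[S\mid\mathbf T]=n\mu_n(\bar T)+O(1)\ \text{ on }\mathcal A,\qquad \mathbb ES=n\mu_n(\bar\pi)+O(1). \tag{13}
$$

By (10) and (12), $|\operatorname{Var}S-n\sigma_n^2|\le C$ and $\sigma_n^2\le C$. Inequality (5) is trivial unless $\sqrt n\sigma_n^2$ exceeds a large constant, in which case $\operatorname{Var}S\ge n\sigma_n^2/2$. It then follows from (9), (12), (13) and the bound on $\mathbb P(\mathcal A^c)$.

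**Step 4: Linearization after averaging over edges.** It remains to prove the first bound in (6). Both $\sigma_n^2$ and $v$ are bounded, so we may assume $d\ge1$.

Fix $\mathbf t\in\{0,1\}^n$ and put $p=\bar t$. Let $\varphi_i=\alpha_{i1}f_i(1,\cdot)-\alpha_{i0}f_i(0,\cdot)$, with bounded deterministic coefficients satisfying $\sum_i\alpha_{i1}=\sum_i\alpha_{i0}=n$. Set
$$
\Sigma=\sum_i\varphi_i(X_i(\mathbf t)),\qquad L=\sum_j\{\varphi_j(p)+(t_j-p)Q_j(p)\}.
$$
We show that
$$
\mathbb E\operatorname{Var}[\Sigma\mid\mathbf V]\le Cn/d,\qquad
\operatorname{Var}\big(\mathbb E[\Sigma\mid\mathbf V]-L\big)\le Cnr_n^2. \tag{14}
$$

Fix $i$. Let $N$ and $X$ be its degree and exposure, computed either from all other vertices or with one vertex $j$ omitted. Sums over $l$ below run over the retained vertices. Write
$$
q_{il}=\rho_nG(U_i,U_l),\qquad \lambda=\sum_lq_{il}\asymp d,\qquad x=\lambda^{-1}\sum_lq_{il}t_l,\qquad D=\sum_lE_{il}(t_l-x).
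$$
Condition on $\mathbf V$. Then $D$ is centered, and Rosenthal's inequality gives $\|D\|_r+\|N-\lambda\|_r\le C_r\sqrt d$. Expanding $1/(N+1)$ about $N=\lambda$ and using (8), we obtain
$$
\Big\|\frac1{N+1}-\frac1{\lambda+1}\Big\|_r\le C_rd^{-3/2},\qquad
\mathbb E\frac1{N+1}=\frac1{\lambda+1}+\mathbb E\frac{(N-\lambda)^2}{(\lambda+1)^2(N+1)}=\frac1\lambda+O(d^{-2}).
$$
The identity $(N+1)(X-x)=D+(X-x)$ holds even if $N=0$. It gives $\|X-x-D/(\lambda+1)\|_2\le C/d$. So $X-x$ has mean and second moment $O(1/d)$. For $\psi\in C^2[0,1]$, Taylor's formula and Cauchy–Schwarz for the covariance of $\psi(X)$ and $1/(N+1)$ yield
$$
\big|\mathbb E[\psi(X)\mid\mathbf V]-\psi(x)\big|\le\frac{C\|\psi\|_{C^2}}d,\qquad
\Big|\mathbb E\Big[\frac{\psi(X)}{N+1}\,\Big|\,\mathbf V\Big]-\frac{\psi(x)}\lambda\Big|\le\frac{C\|\psi\|_{C^2}}{d^2}. \tag{15}
$$
Given $V_i$ alone, the $G(U_i,U_l)$ are i.i.d. and lie in $[1/K,K]$. Hence, conditionally on $V_i$,
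$$
x=p+O_2(n^{-1/2}),\qquad d/\lambda=1/g(U_i)+O_2(n^{-1/2}). \tag{16}
$$

Adding the omitted edge $\{i,j\}$ changes the exposure by $(t_j-X)/(N+1)$. Resampling $\xi_{ij}$ changes that edge with probability at most $2K\rho_n$. Efron–Stein and (8) therefore give $\mathbb E\operatorname{Var}[\Sigma\mid\mathbf V]\le Cn^2\rho_n/d^2$. This is the first bound in (14).

For the second bound, put $\Psi_i=\mathbb E[\varphi_i(X_i(\mathbf t))\mid\mathbf V]$. Resample $V_j$ and mark the new quantities with a star. By (15) and (16),
$$
\Psi_j-\Psi_j^*=\varphi_j(p)-\varphi_j^*(p)+O_2(r_n).
$$
For $i\ne j$, the term $\Psi_i$ depends on $V_j$ only through $q_{ij}$, in which it is affine. Apply Taylor's formula, then (15) with $\psi(u)=\varphi_i'(u)(t_j-u)$, and then (16). This gives
$$
\begin{aligned}
\Psi_i-\Psi_i^*&=(q_{ij}-q_{ij}^*)\,\mathbb E\Big[\varphi_i\Big(X+\frac{t_j-X}{N+1}\Big)-\varphi_i(X)\,\Big|\,\mathbf V\Big]\\
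&=\frac{t_j-p}n\cdot\frac{G(U_i,U_j)-G(U_i,U_j^*)}{g(U_i)}\,\varphi_i'(p)+O_2(r_n/n).
\end{aligned}
$$
Given $(U_j,U_j^*)$, the leading terms are independent over $i$. By the constraints on the coefficients, their sum is $(t_j-p)(Q_j(p)-Q_j^*(p))+O_2(n^{-1/2})$. So resampling $V_j$ changes $\mathbb E[\Sigma\mid\mathbf V]-L$ by $O_2(r_n)$. Efron–Stein completes the proof of (14).

**Step 5: The variance.** Condition on $\mathbf T=\mathbf t$ in $\mathcal A$. The first part of $S$ has the form $\Sigma$, with
$$
\alpha_{i1}=\frac{t_i}p,\qquad \alpha_{i0}=\frac{1-t_i}{1-p},\qquad \varphi_i(p)=\delta_i(p)+(t_i-p)R_i(p).
$$
The second part is a $\nu$-average of such sums with $\varphi_i=\delta_i$. By Minkowski's inequality, (14) holds for $S$, with $L=\sum_j\ell_j(t_j,\bar t)$ up to an additive constant. These summands are independent and have bounded variances. Thus, on $\mathcal A$,
$$
\operatorname{Var}[S\mid\mathbf T]=\sum_j\operatorname{Var}[\ell_j(T_j,\bar T)\mid\mathbf T]+O(nr_n).
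$$
The map $p\mapsto\operatorname{Var}\ell_j(t,p)$ is uniformly Lipschitz on $[\epsilon/2,1-\epsilon/2]$, and $\mathbb E|\bar T-\bar\pi|\le n^{-1/2}$. The contribution of $\mathcal A^c$ is exponentially small. Hence
$$
\mathbb E\operatorname{Var}[S\mid\mathbf T]=\sum_j\mathbb E\operatorname{Var}[\ell_j(T_j,\bar\pi)\mid T_j]+O(nr_n).
$$
By (13), $\mathbb E[S\mid\mathbf T]=n\mu_n(\bar\pi)+n\theta_n'(\bar\pi)(\bar T-\bar\pi)+O_2(1)$. Since $\theta_n'(\bar\pi)=\mathbb E[J_j(\bar\pi)]+O(1/d)$,
$$
\operatorname{Var}\mathbb E[S\mid\mathbf T]=\sum_j\operatorname{Var}\mathbb E[\ell_j(T_j,\bar\pi)\mid T_j]+O(nr_n).
$$
Adding the last two displays proves (6). ∎

## Appendix C: Proofs for Sections 3.1 and 3.2

### C.1 Proof of Theorem 3.3

Given $\mathbf W$, we have $\Lambda\sim\mathsf N(\sqrt\beta m,1/n)$. So $|\sqrt\beta\Lambda+h|\le3K$, and hence $\pi\in[\epsilon,1-\epsilon]$, with probability at least $1-2e^{-n/2}$. Integrate (5) over this event. Since $\underline\sigma_n^2\le C$, the probability of the complement is absorbed into the bound. ∎

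### C.2 The latent variable

Let $h=0$ and $\beta\le1$. Write $s=s_{\beta,n}$ and $\alpha=n(1-\beta)s^2$. Then $\sqrt n s^2=1-\alpha$ and $(2n)^{-1/2}\le s\le n^{-1/4}$. Put $\mathsf Y=n^{-1/4}\mathsf W_{c_{\beta,n}}/s$.

**Lemma C.1.** The densities of $\Lambda/s$ and $\mathsf Y$ are bounded by $Ce^{-cy^2}$, and their total variation distance is at most $Cs^2$. The constants $c,C>0$ are absolute. Moreover, $\|m\|_k\le C_ks$ for every $k$.

*Proof.* Let $\psi(u)=u^2/2-\log\cosh u$. Then $\psi(u)\ge c\min\{u^2,u^4\}$ and $0\le u^4/12-\psi(u)\le Cu^6$. The two densities are proportional to $e^{-I}$ and $e^{-\tilde I}$, where
$$
I(y)=\frac{\alpha y^2}2+n\psi(\sqrt\beta sy),\qquad \tilde I(y)=\frac{\alpha y^2}2+\frac{(1-\alpha)^2y^4}{12}.
$$
We have
$$
0\le\tilde I-I\le n(1-\beta^2)s^4y^4+Cns^6y^6\le Cs^2(y^4+y^6).
$$
Also, $I(y)\ge cy^2$ for $|y|\ge1$. This is clear if $\alpha\ge1/2$. Otherwise $\beta\ge1/2$ and $ns^4\ge1/4$, and it follows from the lower bound on $\psi$.

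Both normalizing constants are at least $\int e^{-y^2/2-y^4/12}dy$. The first two claims follow, using $|e^{-I}-e^{-\tilde I}|\le(\tilde I-I)e^{-I}$. The last follows from $\|m-\tanh(\sqrt\beta\Lambda)\|_k\le C_kn^{-1/2}$. ∎

### C.3 Proofs of Theorems 3.1 and 3.2(1)

Put $r=s+1/d$. In each case $\kappa_2\ge K^{-2}$. By (6), (7) and $\mathbb E|m|\le Cs$,
$$
|\sigma_n^2(\pi)-\kappa_2|\le C(|\pi-\tfrac12|+r)\qquad\text{when }|\pi-\tfrac12|\le\tfrac14.
$$
It follows that, given $\pi$, the Kolmogorov distance between $\hat\tau_n-\tau_n$ and $\mu_n(\pi)+\sqrt{\kappa_2/n}\,\mathsf Z$ is at most $C(|\pi-\frac12|+r)$. Indeed, if $|\pi-\frac12|\le\frac14$ and $\sigma_n^2(\pi)\ge\kappa_2/2$, we use (5) and (9). Otherwise $|\pi-\frac12|+r$ is bounded below and the claim is trivial. Integrating gives
$$
d_{\mathrm K}\big(\hat\tau_n-\tau_n,\ \mu_n(\pi)+\sqrt{\kappa_2/n}\,\mathsf Z\big)\le Cr. \tag{17}
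$$

By Lemma C.1, we may replace $\Lambda$ by $s\mathsf Y$ in (17). Since $\mathbb E\pi=1/2$, we have $\mathbb E\theta_n(\pi)=\theta_n(1/2)+O(s^2)$. By (6),
$$
\mu_n\big(\tfrac12+\tfrac12\tanh(\sqrt\beta sy)\big)=\sqrt\beta\kappa_1sy+e(y),\qquad |e(y)|\le Csr(1+y^2).
$$
It remains to remove $e(\mathsf Y)$.

If $\beta\le\beta_0<1$, then $\sqrt ns\le(1-\beta_0)^{-1/2}$. By (9), applied given $\mathsf Y$, removing $e(\mathsf Y)$ costs at most $C\sqrt n\,\mathbb E|e(\mathsf Y)|\le C_{\beta_0}r$. No condition on $\kappa_1$ is used here.

If $\beta\ge1/2$ and $|\kappa_1|\ge1/K$, we condition on $\mathsf Z$ instead. Splitting according to $k\le|\mathsf Y|<k+1$, the cost is at most
$$
\sup_x\mathbb P\big(|\mathsf Y-x|\le Cr(1+\mathsf Y^2)\big)\le Cr\sum_{k\ge0}(k+1)^2e^{-ck^2}\le Cr.
$$
These two cases, with $\beta_0=1/2$, prove (4).

For fixed $\beta<1$, the quartic coefficient of $\tilde I$ is $O(1/n)$ and $\alpha$ is bounded below. So $s\mathsf Y$ is within $C_\beta/n$ of $\mathsf N(0,1/(n(1-\beta)))$ in total variation. This proves Theorem 3.1(1). For $\beta=1$, the density of $\mathsf W_0$ is bounded, so removing the Gaussian term from (4) costs $Cn^{-1/4}$. This proves Theorem 3.1(2). ∎

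In the example $\delta=y^2$ of Section 3.2, $\theta_n(p)$ equals a constant plus $\gamma_2(2p-1)^2$, where $\gamma_2=\mathbb E[1-1/N_i;\,N_i\ge1]\to1$. The limit stated there follows from (17) and Lemma C.1.

### C.4 Proof of Theorem 3.2(2)

Use $\omega$ and $\mathcal A$ from B.2 with $\epsilon=1/2$. By Lemma C.1, $\mathbb P(\mathcal A^c)$ decays faster than any power of $n$. Put $y_i(\mathbf t)=2X_i(\mathbf t)-1$, and for $k=1,2,3$ define
$$
D_0=\frac1{ns}\sum_i\omega(T_i,\bar T)\varepsilon_i,\qquad
D_k=\frac1{ns}\sum_i\Big\{T_i\,\omega(1,\bar T)\,y_i(\mathbf T)^k-\int y_i(\mathbf t)^k\,\nu(d\mathbf t)\Big\}.
$$
On $\mathcal A$, the scaled error $(\hat\tau_n-\tau_n)/s$ equals $F_1=D_0+D_1$ in model 1, and $F_k=F_1+D_k$ in model $k=2,3$. By the triangle inequality, it suffices to show that every subsequence has a further subsequence on which $\max_{k=2,3}d_{\mathrm K}(F_1,F_k)\ge cr$ for some $c>0$.

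**Step 1: Expansions.** Let $N$ and $y$ be the values of $N_i$ and $y_i$ with vertex $j$ omitted. Toggling $\{i,j\}$ changes $y_i^k$ by at most
$$
C\{|y|^{k-1}+(N+1)^{1-k}\}/(N+1).
$$
Given $(\pi,N)$, the variable $y$ is an average of $N$ i.i.d. signs with mean $2\pi-1$, or is zero if $N=0$. So each of its $L^q$ norms is $O(s+d^{-1/2})$. Efron–Stein over the edges, with Jensen's inequality for the integral, gives
$$
\mathbb E\operatorname{Var}[D_k\mid\mathbf T]\le\frac C{ns^2d}\,(s^2+1/d)^{k-1}\le\frac Cd\,(s^2+1/d)^{k-1}. \tag{18}
$$

Let $m_i=(nm-W_i)/(n-1)$. Given $\mathbf T$ and $N_i=N\ge1$, the first three moments of $y_i(\mathbf T)$ are
$$
m_i,\qquad \frac1N+\frac{N-1}Ne_2,\qquad \frac{3N-2}{N^2}m_i+\frac{(N-1)(N-2)}{N^2}e_3.
$$
Here $e_k$ is the average product of $k$ distinct spins other than $W_i$:
$$
e_2=\frac{(n-1)m_i^2-1}{n-2}=m^2-\frac1{n-2}+O\Big(\frac{|m|}n+\frac1{n^2}\Big),
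$$
$$
e_3=\frac{(n-1)^2m_i^3-(3n-5)m_i}{(n-2)(n-3)}=O\Big(|m|^3+\frac{|m|}n+\frac1{n^2}\Big).
$$
On $\mathcal A$, the weights $T_i\omega(1,\bar T)/n$ sum to one. Since $N_i/d\to1$ in probability, (8) gives $d\,\mathbb E[(3N_i-2)/N_i^2;\,N_i\ge1]\to3$. Put $\mathsf M=m/s$. Combining these moments with (18) and $1/n\le2s^2$, we get
$$
D_1=\mathsf M+o_2(1),\qquad
D_2=s(\mathsf M^2-\mathbb E\mathsf M^2)+o_2(s)+O_2(1/d),\qquad
D_3=\frac{3\mathsf M}d+o_2(r). \tag{19}
$$

**Step 2: Test functions.** Pass to a subsequence on which $\beta_n\to\beta_*$, $\alpha$ converges, and $sd$ converges in $[0,\infty]$. Then $\mathsf Y$ converges in law to a variable $\mathsf Y_*$ with a density, and $1/(ns^2)\to1-\beta_*$.

We use Lemma C.1, the central limit theorem given $\Lambda$, and the fact that $D_0$ is Gaussian given $\mathbf T$. They show that $(\mathsf M,F_1)$ converges in law to $(\mathsf M_*,F_*)$, where
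$$
\mathsf M_*=\sqrt{\beta_*}\,\mathsf Y_*+\sqrt{1-\beta_*}\,\mathsf Z',\qquad F_*=\mathsf M_*+2\sqrt{1-\beta_*}\,\mathsf Z.
$$
Here $\mathsf Z'$ is another independent standard Gaussian variable. All moments of $\mathsf M$ are bounded.

We have $\mathbb E[\mathsf M_*F_*]>0$ and $\operatorname{Cov}(\mathsf M_*^2,F_*^2)=\operatorname{Var}\mathsf M_*^2>0$. Therefore the signed measures
$$
\mathbb E[\mathsf M_*^2-\mathbb E\mathsf M_*^2;\ F_*\in\cdot\,]\qquad\text{and}\qquad\mathbb E[\mathsf M_*;\ F_*\in\cdot\,]
$$
are nonzero. Choose $\varphi_2$ and $\varphi_3$ whose derivatives lie in $C_c^\infty(\mathbb R)$ and have nonzero integrals against the first and second measure, respectively. Integration by parts and Taylor's formula give
$$
\|\varphi_k'\|_{L^1}\,d_{\mathrm K}(F_1,F_k)\ge|\mathbb E\varphi_k(F_k)-\mathbb E\varphi_k(F_1)|\ge|\mathbb E[\varphi_k'(F_1)D_k]|-O(r^2).
$$
If $sd\to\infty$, take $k=2$. Otherwise $r=O(1/d)$, and we take $k=3$. In either case, (19) and uniform integrability show that the right-hand side is eventually at least $cr$. ∎

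## Appendix D: Proofs for Section 4

### D.1 Proof of Lemma 4.1

Apply Theorem 3.4 with $\boldsymbol\pi=\mathbf T$ and $\epsilon=1/4$. Since $\mathbb E[T_j-\bar T]=0$, we have $|A_j-\delta_j(1/2)|\le CB_j\mathbb E|m|$. Thus, for $|m|\le1/2$,
$$
v(\mathbf T)=\kappa_2-\kappa_1^2+O(|m|+n^{-1/2}),\qquad
\mu_n(\bar T)=\kappa_1m+O(|m|/d+m^2+1/n).
$$
By the argument leading to (17), the conditional Kolmogorov distance is at most
$$
C\big(r_n+|m|+\sqrt n|m|/d+\sqrt n\,m^2\big).
$$
Its expectation is at most $Cr_n$. ∎

### D.2 Proof of Lemma 4.2

Condition on $\boldsymbol\pi$, with $\bar\pi\in[\epsilon,1-\epsilon]$. Define $S$ and $\tilde S$ as in B.2 from $f_i$ and $\tilde f_i$. Let $\eta$ collect all variables except the $\zeta_i$. Then $\tilde S=\mathbb E[S\mid\eta]$, and both models have the same $\theta_n$.

Given $\eta$, the $S_i$ are independent and bounded. We have $S_i=\omega(T_i,\bar T)$ if $\zeta_i\le1/K$, and $S_i=0$ if $\zeta_i>1-1/K$. Hence $\Upsilon=\operatorname{Var}[S\mid\eta]\ge n/K^2$. The classical Berry–Esseen theorem gives
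$$
d_{\mathrm K}(S,\ \tilde S+\sqrt\Upsilon\,\mathsf Z)\le Cn^{-1/2}.
$$

The indicators $\mathbb 1(\zeta_i\le u)$ and $\mathbb 1(\zeta_i\le u')$ have covariance $\min\{u,u'\}-uu'$. So $\operatorname{Var}[S_i\mid\eta]$ is a $\nu\otimes\nu$-average of bounded $CB_i$-Lipschitz functions of $(\bar T,X_i(\mathbf T),X_i(\mathbf t),X_i(\mathbf t'))$.

The first bound in (11) used only Lipschitz continuity and a bound on the size of the summand. It therefore applies to these conditional variances, and Efron–Stein gives $\operatorname{Var}\Upsilon\le Cn$. By (9), replacing $\Upsilon$ by $\mathbb E\Upsilon$ costs $Cn^{-1/2}$.

Finally, realize $\mathsf Z$ as $n^{-1/2}\sum_i\mathsf Z_i$ with i.i.d. standard Gaussian $\mathsf Z_i$, and attach $\mathsf Z_i$ to vertex $i$. The variable $\tilde S+\sqrt{\mathbb E\Upsilon}\,\mathsf Z$ has the same mean and variance as $S$. The added sum increases each vertex influence by a constant and has zero second differences. So (12) holds for this variable, with right-hand side $Cn^{-1/2}$ in the Kolmogorov bound. Steps 1 and 3 of B.2, followed by C.1, complete the proof. ∎
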